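Claude

*Autonomous unpublished manuscript*

Research Article

# Sharp Armijo Thresholds for Self-Adaptive Cyclic Projection Methods for the Consistent Multiple-Set Split Feasibility Problem

Given closed convex sets $C_1,\dots,C_t\subseteq R^n$ and $Q_1,\dots,Q_r\subseteq R^m$ and a matrix $A$, the multiple-set split feasibility problem (MSSFP) asks for $x\in\bigcap_i C_i$ with $Ax\in\bigcap_j Q_j$. Chen, Guo, Yu, and Chen proposed a gradient projection method that visits the sets $C_i$ cyclically and applies an Armijo search, with constant $\sigma$, to a proximity function $q$. Such a search generally starts outside the set onto which it projects. We ask whether sufficient decrease survives this change of set when the MSSFP is consistent. We first prove that the method converges whenever all of its searches terminate. For strongly convex $q$ and $\sigma<1/2$, an acceptable step is guaranteed exactly when the condition number is at most an explicit three-piece function $\kappa_*(\sigma)$, which decreases from $3+2\sqrt2$ to $1$. We then study the variant that projects before searching. Its searches always terminate, but it can diverge geometrically in the plane. It converges on all consistent problems if and only if $\sigma\ge1/2$, and on all consistent problems with affine $C_i$ if and only if $\sigma\ge1/4$. A simple safeguard restores convergence for smaller $\sigma$.

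## 1. Introduction

Let $C_1,\dots,C_t\subseteq R^n$ and $Q_1,\dots,Q_r\subseteq R^m$ be nonempty closed convex sets, and let $A$ be a real $m\times n$ matrix. The multiple-set split feasibility problem (MSSFP) of Censor et al. [1] is

$$\text{find } x\in C:=\bigcap_{i=1}^t C_i\quad\text{with}\quad Ax\in\bigcap_{j=1}^r Q_j. \tag{1.1}$$

It is called *consistent* if it has a solution. For weights $\beta_j>0$, its solutions are the zeros in $C$ of

$$q(x)=\frac12\sum_{j=1}^r\beta_j\|Ax-P_{Q_j}(Ax)\|^2. \tag{1.2}$$

This function is convex, and its gradient is Lipschitz continuous with constant $\|A\|^2\sum_j\beta_j$. We write $L>0$ for any Lipschitz constant of $\nabla q$.

In [2], Xu studied the cyclic iteration

$$x^{k+1}=P_{C_{[k+1]}}\big(x^k-\tau_k\nabla q(x^k)\big), \tag{1.3}$$

where $[k]\in\{1,\dots,t\}$ is congruent to $k$ modulo $t$. He proved convergence on consistent problems for a fixed step in $(0,2/L)$. To avoid estimating $L$, Qu and Xiu [3] used line searches in the case $t=r=1$, and Zhao and Yang [4] used them in a simultaneous method. López et al. [5] gave an explicit step formula for the same purpose, and Wen et al. [6] used steps of that kind in a cyclic method.

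In 2012, Chen, Guo, Yu, and Chen [7] proposed choosing $\tau_k$ in (1.3) by backtracking until

$$q(x^{k+1})\le q(x^k)-\sigma\langle\nabla q(x^k),x^k-x^{k+1}\rangle, \tag{1.4}$$

with an arbitrary $\sigma\in(0,1)$. They deduced convergence [7, Theorem 3.3] from the theory of the Armijo rule along the projection arc [8–10]. That theory concerns a single set containing all the iterates. In (1.3), however, $x^k$ need not belong to $C_{[k+1]}$, so the theory does not apply. This raises two questions. When can (1.4) be satisfied from a point outside the set? If one first projects onto the new set, so that the classical search applies, does every $\sigma$ give convergence, as it does for one set?

In this paper, we answer both questions for consistent problems. For strongly convex $q$ and $\sigma<1/2$, a step satisfying (1.4) is guaranteed exactly up to the condition number

$$\kappa_*(\sigma)=\begin{cases}\big(\sqrt{1-2\sigma}+\sqrt{2-2\sigma}\big)^2,&0<\sigma\le 1/3,\\[2pt] 4(1-2\sigma)/(1-\sigma)^2,&1/3\le\sigma\le\sqrt2-1,\\[2pt] (1-\sigma)^2/\sigma^2,&\sqrt2-1\le\sigma<1/2.\end{cases} \tag{1.5}$$

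This function is continuous and strictly decreasing, with values $3$ and $2$ at its breakpoints. Above it, the method of [7] can stall even from a starting point in $C$. For the method that projects first, the answer is as follows.

| Class of consistent problems | Convergence is guaranteed exactly for |
|---|---|
| All | $\sigma\ge1/2$ |
| All $C_i$ affine | $\sigma\ge1/4$ |
| All $C_i$ and $Q_j$ affine | every $\sigma\in(0,1)$ |
| $q$ strongly convex, with condition number at most $\kappa$ | $\sigma\ge\frac12(1-1/\kappa)$ |

The first three rows are exact for each fixed choice of the backtracking parameters. The last is exact as a guarantee over all such choices and all $t$.

Two results outside the MSSFP literature are close to ours. First, for a smooth strongly convex function with condition number $\kappa$, Taylor et al. [11] showed that a projected gradient step from a *feasible* point multiplies the optimality gap by at most $(\kappa-1)^2/(\kappa+1)^2$, for the best fixed step. We show that, when the set contains the unconstrained minimizer, the optimal factor from an *arbitrary* point is $(\kappa-1)^2/(4\kappa)$. Our proofs of this bound and of (1.5) combine interpolation inequalities into squares, an idea taken from performance estimation [11, 12].

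Second, Vaswani et al. [13] used Armijo constants of at least $1/2$ as a sufficient condition in stochastic line searches on convex functions with a common minimizer. In our setting the function is fixed and the constraint changes, and we also prove necessity. To our knowledge, the thresholds above have not been determined before.

## 2. Preliminaries

We first fix the terminology and collect the estimates needed later. For a nonempty closed convex set $\Omega$, recall that a point $p\in\Omega$ equals $P_\Omega(y)$ if and only if

$$\langle y-p,u-p\rangle\le0,\quad\forall u\in\Omega. \tag{2.1}$$

**Definition 2.1.** Let $f$ be differentiable and let $\sigma\in(0,1)$. A step $\tau\ge0$ is *acceptable* for $(f,\Omega,x)$ if $p=P_\Omega(x-\tau\nabla f(x))$ satisfies

$$f(p)\le f(x)-\sigma\langle\nabla f(x),x-p\rangle. \tag{2.2}$$

Multiplying $f$ by a positive constant divides the acceptable steps by that constant.

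**Definition 2.2.** A function has *condition number at most* $\kappa$ if it is $\mu$-strongly convex and has an $L$-Lipschitz gradient for some $0<\mu\le L$ with $L/\mu\le\kappa$. An MSSFP has condition number at most $\kappa$ if $q$ does.

**Lemma 2.3.** *Let $z$ solve (1.1), and let $\Omega$ be a closed convex set containing $z$. For $x\in R^n$ and $\tau>0$, put*

$$g=\nabla q(x),\quad p=P_\Omega(x-\tau g),\quad D=\langle g,x-p\rangle,\quad e=\|x-p\|.$$

*Then the following conclusions hold:*

1. *$\langle g,x-z\rangle\ge2q(x)$;*
2. *$\|p-z\|^2\le\|x-z\|^2-e^2+2\tau(D-2q(x))$;*
3. *$2\tau q(x)\le(1+\tau L)\,e\,\|x-z\|$;*
4. *$e^2-\tau D\le(e+\tau\|g\|)\operatorname{dist}(x,\Omega)$;*
5. *if $Le^2\le2(1-\sigma)D$, then $\tau$ is acceptable;*
6. *if $\tau$ is acceptable, then $D\ge0$; if $q$ is also $\mu$-strongly convex, then $\mu e^2\le2(1-\sigma)D$.*

*Proof.* We have $g=\sum_j\beta_jA^T(I-P_{Q_j})Ax$. Since $Az\in Q_j$, (2.1) gives

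$$\langle(I-P_{Q_j})Ax,Ax-Az\rangle\ge\|(I-P_{Q_j})Ax\|^2,$$

and (1) follows. By (2.1) and (1),

$$\langle x-p,p-z\rangle\ge\tau\langle g,p-z\rangle\ge\tau(2q(x)-D). \tag{2.3}$$

Expanding $\|(x-p)+(p-z)\|^2$ proves (2). The left side of (2.3) is at most $e\|x-z\|$, and $D\le e\|g\|\le Le\|x-z\|$. This proves (3).

With $u=P_\Omega(x)$, (2.1) gives $\langle x-p-\tau g,x-p\rangle\le\langle x-p-\tau g,x-u\rangle$, which implies (4).

Finally, (2.2) says that $q(p)-q(x)+D\le(1-\sigma)D$. Its left side lies between $\mu e^2/2$ and $Le^2/2$, where $\mu=0$ is always allowed. This proves (5) and (6). $\square$

We use the standard quasi-Fejér argument, as in [10].

**Lemma 2.4.** *Let (1.1) be consistent, and let $x^k\in C_{[k]}$ for $k\ge1$. Suppose that, for every solution $z$,*

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-a_k+\varepsilon_k,$$

*where $a_k,\varepsilon_k\ge0$ and $\sum\varepsilon_k<\infty$. Then $\{x^k\}$ is bounded and $\sum a_k<\infty$. If also $x^{k+1}-x^k\to0$ and $q(x^k)\to0$, then $\{x^k\}$ converges to a solution.*

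*Proof.* The nonnegative quantity $\|x^k-z\|^2+\sum_{j\ge k}\varepsilon_j$ decreases by at least $a_k$ at step $k$. Hence $\|x^k-z\|$ converges and $\sum a_k<\infty$. Under the additional hypotheses, $\operatorname{dist}(x^k,C_i)\to0$ for every $i$, so every cluster point is a solution. Taking $z$ to be a cluster point proves convergence. $\square$

The next lemma applies to general smooth strongly convex functions.

**Lemma 2.5.** *Let $f$ be $1$-strongly convex with a $\kappa$-Lipschitz gradient, where $\kappa>1$, and let $f(0)=0$ and $\nabla f(0)=0$. Put $M=\kappa-1$ and $h=(f-\frac12\|\cdot\|^2)/M$. For $x\in R^n$, put*

$$g=\nabla f(x),\qquad v=\nabla h(x),\qquad w=x-v,$$

$$b=\langle v,w\rangle,\qquad\delta=h(x)-\tfrac12\|v\|^2,\qquad E=\|w\|^2+\kappa\|v\|^2.$$

*Then $0\le\delta\le b$ and*

$$g=w+\kappa v,\qquad 2f(x)=E+2b+2M\delta,\qquad\langle g,x\rangle=E+(\kappa+1)b. \tag{2.4}$$

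*Moreover, for all $p\in R^n$ and $s\in[0,1]$,*

$$2f(p)\le\|p\|^2+M\|p-sw\|^2+2Ms\delta. \tag{2.5}$$

*Proof.* Both $h$ and $\frac12\|\cdot\|^2-h$ are convex. Therefore (see [14, Theorem 2.1.5]), for all $u,y$,

$$\tfrac12\|\nabla h(y)-\nabla h(u)\|^2\le h(y)-h(u)-\langle\nabla h(u),y-u\rangle\le\tfrac12\|y-u\|^2. \tag{2.6}$$

The left inequality, for $(u,y)=(0,x)$ and $(x,0)$, gives $0\le\delta\le b$. The identities (2.4) follow by substitution.

The right inequality, for $u=0$ and $u=x$, gives $h(y)\le\frac12\|y\|^2$ and $h(y)\le\delta+\frac12\|y-w\|^2$. By convexity,

$$h(p)\le(1-s)h(p-sw)+s\,h(p+(1-s)w)\le s\delta+\tfrac12\|p-sw\|^2,$$

which is (2.5). $\square$

## 3. Self-Adaptive Cyclic Schemes and Sharp Convergence Results

Throughout this section, $\theta=1-2\sigma$. We begin with the method of [7, Algorithm 3.1].

**Algorithm 3.1.** Fix $\beta>0$ and $\gamma,\sigma\in(0,1)$, and choose $x^0\in R^n$. For $k=0,1,\dots$, let $\tau_k$ be the first of the trial steps $\beta,\beta\gamma,\beta\gamma^2,\dots$ that is acceptable for $(q,C_{[k+1]},x^k)$. Compute $x^{k+1}$ by (1.3).

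On a consistent problem, this algorithm can fail only through a search that does not terminate.

**Theorem 3.2.** *Let (1.1) be consistent. If every search in a run of Algorithm 3.1 terminates, then $\{x^k\}$ converges to a solution.*

*Proof.* Put $D_k=\langle\nabla q(x^k),x^k-x^{k+1}\rangle$. By Lemma 2.3(6), $D_k\ge0$. Hence $q(x^k)$ decreases to some $q_\infty\ge0$, and $\sum D_k\le q(x^0)/\sigma$. Lemmas 2.3(2) and 2.4, with $\varepsilon_k=2\beta D_k$, show that $\{x^k\}$ is bounded and

$$\sum_k\|x^{k+1}-x^k\|^2<\infty,\qquad\sum_k\tau_kq(x^k)<\infty. \tag{3.1}$$

In particular, $\operatorname{dist}(x^k,C_{[k+1]})\to0$.

Suppose that $q_\infty>0$. Fix a trial step $\tau$ with $\tau L<2(1-\sigma)$. Let $e_k'$ and $D_k'$ be the quantities of Lemma 2.3 for this step, with $x=x^k$ and $\Omega=C_{[k+1]}$. The numbers $e_k'$ are bounded, and Lemma 2.3(3) bounds them away from zero. Lemma 2.3(4) therefore gives

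$$\liminf_{k\to\infty}\frac{\tau D_k'}{(e_k')^2}\ge1>\frac{\tau L}{2(1-\sigma)}.$$

By Lemma 2.3(5), $\tau$ is acceptable for all large $k$. Then $\tau_k\ge\tau$ for those $k$, contradicting (3.1). Thus $q_\infty=0$, and Lemma 2.4 applies. $\square$

**Remark 3.3.** Termination cannot be expected without consistency. Take $q(x)=x^2/2$ on $R$, with $C_1=R$, $C_2=[1,\infty)$, and $x^0=1$. Then $q(x^1)<1/2\le q(p)$ for all $p\in C_2$, so the second search never ends.

Termination for all consistent choices of the $C_i$ and all starting points also forces $q$ to have a unique zero, if $n\ge2$ and $q\not\equiv0$. Indeed, let $Z$ be the zero set, let $x,z\in Z$, and let $\Omega$ be a line through $z$. Since $\nabla q(x)=0$, an acceptable step exists only if $P_\Omega(x)\in Z$. If this always holds, then $Z$ contains the ball with diameter $[x,z]$ for all $x,z\in Z$. Applying this to chords subtending a right angle, we can enlarge any ball in $Z$ by the factor $\sqrt2$. Hence $Z$ is a point or $R^n$.

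We therefore turn to strongly convex functions. The next theorem does not require the form (1.2).

**Theorem 3.4.** *Let $f$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, and let the closed convex set $\Omega$ contain the minimizer $z$ of $f$ over $R^n$. Then the following conclusions hold for every $x\in R^n$.*

1. *The point $p=P_\Omega\big(x-\frac2{L+\mu}\nabla f(x)\big)$ satisfies*
$$f(p)-f(z)\le\frac{(L-\mu)^2}{4L\mu}\big(f(x)-f(z)\big). \tag{3.2}$$
2. *Let $\sigma\in(0,1/2)$ and $L/\mu\le\kappa_*=\kappa_*(\sigma)$. Every step in the interval*
$$\mathcal I=\Big[\frac{c}{\kappa_*\mu},\frac cL\Big],\qquad c=\max\Big\{1,\frac{\kappa_*+1}4\Big\}, \tag{3.3}$$
*is acceptable for $(f,\Omega,x)$.*

*Proof.* If $L=\mu$, then $p=z$ in (1), so for that part we assume $L>\mu$. For (2), given $\tau\in\mathcal I$, replace $L$ by $c/\tau\ge L$ and $\mu$ by $c/(\tau\kappa_*)\le\mu$. It then suffices to treat $L/\mu=\kappa_*$ and $\tau=c/L$.

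In both parts, normalize so that $z=0$, $f(0)=0$, $\mu=1$, and $L=\kappa>1$. We use the notation of Lemma 2.5. For $p=P_\Omega(x-\tau g)$, (2.1) gives

$$\Pi:=\langle x-\tau g-p,p\rangle\ge0. \tag{3.4}$$

Put $\rho=M^2/(4\kappa)$. Taking $s=M/(2\kappa)$ in (2.5), we obtain

$$\begin{aligned}
&2f(p)+(\kappa+1)\langle x-p,p\rangle-2\langle g,p\rangle\\
&\quad\le-\|p\|^2+\frac M\kappa\langle w,p\rangle-M\langle v,p\rangle+\frac{M^3}{4\kappa^2}\|w\|^2+4\rho\delta\\
&\quad=\rho(E-2b+4\delta)-\Big\|p-\frac M{2\kappa}w+\frac M2v\Big\|^2.
\end{aligned} \tag{3.5}$$

For $\tau=2/(\kappa+1)$, the first line equals $2f(p)+(\kappa+1)\Pi$. Since $0\le\delta\le b$,

$$2f(p)\le\rho(E+2b)\le2\rho f(x).$$

This proves (1).

For (2), put $\nu=\sigma(\kappa+1)-1=\sigma M-\theta$. We must show that the following quantity, rewritten using (2.4), is nonnegative:

$$\begin{aligned}
G&:=2f(x)-2f(p)-2\sigma\langle g,x-p\rangle\\
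&=\theta E-2\nu b+2M\delta-2f(p)+2\sigma\langle g,p\rangle.
\end{aligned} \tag{3.6}$$

*Case 1: $\sigma\le1/3$.* Here $\kappa\ge3$ and $\sqrt\kappa-1/\sqrt\kappa=2\sqrt\theta$, so $\rho=\theta$. Also $\tau=(\kappa+1)/(4\kappa)$, so

$$(\kappa+1)\tau=1+\rho=2-2\sigma.$$

The first line of (3.5) now equals $2f(p)-2\sigma\langle g,p\rangle+(\kappa+1)\Pi$. Hence

$$G\ge2(\theta-\nu)b+(2M-4\theta)\delta.$$

Both coefficients are nonnegative, because

$$\theta-\nu=2-\sigma(\kappa+3)=\frac{M(\kappa-3)(\kappa+1)}{8\kappa},\qquad 2M-4\theta=\frac{M(\kappa+1)}\kappa.$$

*Case 2: $\sigma>1/3$.* Here $\tau=1/\kappa$, so $\Pi=(M/\kappa)\langle w,p\rangle-\|p\|^2$. Put

$$\zeta=\frac{\sigma^2}\theta,\qquad s=\max\Big\{0,\frac{1-\zeta}2\Big\}.$$

We have $\zeta\le1$ exactly when $\sigma\le\sqrt2-1$. The last two lines of (1.5) both say that $\kappa(\zeta+s^2)=1+\zeta$. Consequently,

$$\theta-\frac{\nu^2}{\theta\kappa}=\frac{M(1-\zeta M)}\kappa=Ms^2.$$

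We also have $\sigma+\sigma\nu/\theta=M\zeta$. Insert (2.5) into (3.6) and drop the nonnegative term $2M(1-s)\delta$. These two identities give

$$\begin{aligned}
G&\ge\theta E-2\nu b+2\sigma\langle w+\kappa v,p\rangle-\|p\|^2-M\|p-sw\|^2\\
&=\frac{\|\theta\kappa v-\nu w+\sigma\kappa p\|^2}{\theta\kappa}+2M(s+\zeta)\langle w,p\rangle-\kappa(1+\zeta)\|p\|^2\\
&=\frac{\|\theta\kappa v-\nu w+\sigma\kappa p\|^2}{\theta\kappa}+2\kappa(s+\zeta)\Pi+\kappa(2s+\zeta-1)\|p\|^2.
\end{aligned} \tag{3.7}$$

Every term in the last line is nonnegative. $\square$

Both parts are sharp within the class (1.2), even if the step is chosen with full knowledge of the problem.

**Theorem 3.5.** *Let $\kappa>1$. Each of the following occurs for some consistent MSSFP with $A=I$, $r=2$, and condition number at most $\kappa$.*

1. *With $n=2$, there is a point $x$ with $q(x)>0$ such that*
$$q\big(P_{C_1}(x-\tau\nabla q(x))\big)=\frac{(\kappa-1)^2}{4\kappa}q(x),\quad\forall\tau\ge0.$$
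2. *Given $\sigma\in(0,1/2)$ with $\kappa>\kappa_*(\sigma)$, and with $n=2$, there is a point $x$ such that no step is acceptable for $(q,C_1,x)$.*
3. *Given such a $\sigma$ and any $\beta,\gamma$, and with $n=3$ and $t=2$, there is a point $x^0\in C$ from which Algorithm 3.1 completes one iteration and then has no acceptable step.*

*Proof.* In $R^2$, let $C_1=R\times\{0\}$ and $Q_1=\{0\}$, and let $Q_2$ be a segment $[0,w]$. With weights $1$ and $M=\kappa-1$,

$$q(x)=\tfrac12\|x\|^2+\tfrac M2\operatorname{dist}(x,[0,w])^2. \tag{3.8}$$

Let $x=w+v$ with $\langle v,w\rangle\ge0$. Then $P_{Q_2}(x)=w$, so $v$ and $w$ are the vectors of Lemma 2.5, and $\delta=0$. Equality holds in (2.5) whenever $sw=P_{Q_2}(p)$.

In every choice below, $g=w+\kappa v$ is orthogonal to $C_1$. Hence $p=P_{C_1}(x-\tau g)$ does not depend on $\tau$, and $\Pi=\langle g,p\rangle=0$.

(1) Take $w=(\kappa,\kappa)$ and $v=(-1,1)$. Then $b=0$, $p=(M,0)$, and

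$$q(x)=\kappa(\kappa+1),\qquad q(p)=M^2(\kappa+1)/4.$$

(2) We first construct examples with $\kappa=\kappa_*(\sigma)$ and $G=0$.

If $\sigma\le1/3$, use the example in (1). There $q(p)=\theta q(x)$ and $\langle g,x\rangle=2q(x)$, so $G=0$.

If $1/3<\sigma<\sqrt2-1$, then $2<\kappa<3$. Take

$$\omega=\frac\kappa{\sqrt{\kappa-2}},\qquad w=(\kappa,\omega),\qquad v=\Big(-1,\frac{\nu\omega}{\theta\kappa}\Big).$$

Then $p=(M,0)$ and

$$b=\frac{\kappa M(\sigma-\theta)}{\theta(\kappa-2)}>0,\qquad\frac{\langle p,w\rangle}{\|w\|^2}=\frac{\kappa-2}\kappa=\frac{1-\zeta}2=s.$$

Thus (3.7) is an equality. Since $\theta\kappa v-\nu w+\sigma\kappa p=0$ and $2s+\zeta=1$, we get $G=0$.

If $\sqrt2-1\le\sigma<1/2$, then $\nu=\theta/\sigma-\theta>0$. Take $w=(0,\theta\kappa)$ and $v=(0,\nu)$. Now $p=0$ and $s=0$, so (3.7) is again an equality with right side zero.

Now let $\kappa>\kappa_*(\sigma)$. Choose $\sigma'\in(0,\sigma)$ with $\kappa_*(\sigma')\le\kappa$, and use the example for $\sigma'$. For every $\tau\ge0$,

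$$q(x)-q(p)-\sigma\langle g,x-p\rangle=-(\sigma-\sigma')\langle g,x\rangle=:-\eta<0. \tag{3.9}$$

(3) By rescaling the weights, it suffices to treat $\beta=2$. Extend the example in (2) to $R^2\times R$, using the sets $\{0\}$ and $[0,w]\times R$. Its proximity function is $\tilde q(y,\xi)=q(y)+\xi^2/2$. Choose $\varepsilon>0$ with $\varepsilon^2<2\eta$. For large $T$, put

$$x^0=(0,0,T),\quad x^1=(x,-\varepsilon),\quad C_1=\operatorname{conv}\{0,x^0,x^1\},\quad C_2=R\times\{0\}\times R.$$

Both sets contain $0$ and $x^0$, and $x^0-2\nabla\tilde q(x^0)=-x^0$. For large $T$,

$$\langle-x^0-x^1,-x^1\rangle=\|x^1\|^2-T\varepsilon\le0,\qquad\langle-x^0-x^1,x^0-x^1\rangle=\|x^1\|^2-T^2\le0.$$

Hence $P_{C_1}(-x^0)=x^1$. The test for this step is $\tilde q(x^1)\le T^2/2-\sigma T(T+\varepsilon)$, which holds for large $T$ because $\sigma<1/2$.

In the second search, the third coordinate adds

$$\frac{\varepsilon^2}2\big(1-(1-\tau)^2-2\sigma\tau\big)\le\frac{\varepsilon^2}2<\eta$$

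to the left side of (3.9). Thus no step is acceptable. $\square$

Little is lost by assuming $\sigma<1/2$. For $\sigma=1/2$, the argument leading to (3.9) applies to every $\kappa>1$. For $\sigma>1/2$ and a solution $z$, Lemma 2.3(1) shows that no step is acceptable for $(q,\{z\},x)$ when $q(x)>0$.

**Corollary 3.6.** *Let (1.1) be consistent, let $q$ be $\mu$-strongly convex, and let $\sigma\in(0,1/2)$ and $L/\mu\le\kappa_*(\sigma)$. If some trial step lies in the interval $\mathcal I$ of (3.3), then Algorithm 3.1 is well defined and converges linearly to the solution from every starting point. This holds in particular if $L/\mu\le\gamma\kappa_*(\sigma)$ and $\beta\ge\min\mathcal I$.*

*Proof.* By Theorem 3.4, each search ends with $\tau_k\ge\min\mathcal I$. Parts (3) and (6) of Lemma 2.3, together with $\mu\|x^k-z\|^2\le2q(x^k)$, give

$$q(x^{k+1})\le\Big[1-\frac\sigma{1-\sigma}\Big(\frac{\tau_k\mu}{1+\tau_kL}\Big)^2\Big]q(x^k).$$

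Thus $q(x^k)$ and $\|x^k-z\|$ tend to zero geometrically. Under the last hypotheses, $\min\mathcal I/\max\mathcal I\le\gamma$, so the trial steps cannot skip $\mathcal I$. $\square$

Since $\kappa_*<3+2\sqrt2$, this guarantee covers only very well conditioned problems. A natural remedy is to enter the new set before starting the search.

**Algorithm 3.7.** Fix $\beta>0$ and $\gamma,\sigma\in(0,1)$, and choose $x^0\in R^n$. For $k=0,1,\dots$, compute

$$y^k=P_{C_{[k+1]}}(x^k),\qquad x^{k+1}=P_{C_{[k+1]}}\big(y^k-\tau_k\nabla q(y^k)\big), \tag{3.10}$$

where $\tau_k$ is the first of $\beta,\beta\gamma,\dots$ that is acceptable for $(q,C_{[k+1]},y^k)$.

From now on, we write

$$e_k=\|y^k-x^{k+1}\|,\qquad D_k=\langle\nabla q(y^k),y^k-x^{k+1}\rangle,\qquad\Delta_k=D_k-2q(y^k).$$

**Lemma 3.8.** *Let (1.1) be consistent. Then Algorithm 3.7 is well defined, and*

$$\min\{\beta,2\gamma(1-\sigma)/L\}\le\tau_k\le\beta.$$

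*Suppose also that, for every solution $z$,*

$$\|x^{k+1}-z\|^2\le\|y^k-z\|^2-c_0a_k+\varepsilon_k, \tag{3.11}$$

*where $c_0>0$, the numbers $\varepsilon_k\ge0$ are summable, and $\{a_k\}$ is either $\{e_k^2\}$ or $\{q(x^{k+1})\}$. Then $\{x^k\}$ converges to a solution.*

*Proof.* Since $y^k\in C_{[k+1]}$, Lemma 2.3(4) gives $e^2\le\tau D$ for every trial step. By Lemma 2.3(5), every $\tau\le2(1-\sigma)/L$ is acceptable. This proves the bounds on $\tau_k$.

Combine (3.11) with $\|y^k-z\|^2\le\|x^k-z\|^2-\|x^k-y^k\|^2$. By Lemma 2.4, the iterates are bounded, $x^k-y^k\to0$, and $a_k\to0$. It follows that $q(y^k)\to0$: use Lemma 2.3(3) if $a_k=e_k^2$, and uniform continuity of $q$ on bounded sets otherwise. Hence

$$q(x^{k+1})\le q(y^k)\to0,\qquad e_k^2\le\beta D_k\le\beta q(y^k)/\sigma\to0.$$

Lemma 2.4 now gives convergence. $\square$

**Theorem 3.9.** *Let (1.1) be consistent. For all $\beta,\gamma$, and $x^0$, Algorithm 3.7 converges to a solution under any one of the following conditions:*

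1. *$\sigma\ge1/2$;*
2. *all $C_i$ are affine and $\sigma\ge1/4$;*
3. *all $C_i$ and $Q_j$ are affine;*
4. *the problem has condition number at most $\kappa$, and $\sigma\ge\frac12(1-1/\kappa)$.*

*Proof.* In each case we verify (3.11) with $\varepsilon_k=0$. By Lemma 2.3(2),

$$\|x^{k+1}-z\|^2\le\|y^k-z\|^2-e_k^2+2\beta\max\{\Delta_k,0\}. \tag{3.12}$$

(1) Acceptance gives $D_k\le q(y^k)/\sigma\le2q(y^k)$, so $\Delta_k\le0$.

(2) Let $V$ be the linear space parallel to $C_{[k+1]}$, and put $d=P_V\nabla q(y^k)$. Then $x^{k+1}=y^k-\tau_kd$ and $D_k=\tau_k\|d\|^2$. Since $y^k-z\in V$, Lemma 2.3(1) gives

$$\|x^{k+1}-z\|^2\le\|y^k-z\|^2-\tau_k\big(4q(y^k)-D_k\big). \tag{3.13}$$

For $\sigma\ge1/4$, acceptance implies $4q(y^k)-D_k\ge4q(x^{k+1})$.

(3) With the same notation, $q(z+u)=\frac12\langle Hu,u\rangle$ for $u\in V$, where $H$ is positive semidefinite on $V$. For $u=y^k-z$ we have $d=Hu$, and acceptance means that $\tau_k\langle Hd,d\rangle\le2(1-\sigma)\|d\|^2$. By the Cauchy–Schwarz inequality,

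$$\tau_k\|d\|^4\le\tau_k\langle Hu,u\rangle\langle Hd,d\rangle\le4(1-\sigma)q(y^k)\|d\|^2.$$

Hence $4q(y^k)-D_k\ge4\sigma q(y^k)\ge4\sigma q(x^{k+1})$, and (3.13) applies.

(4) By (1), we may assume that $\theta>0$. The hypothesis gives $\theta L\le\mu$. If $\Delta_k>0$, acceptance yields

$$\frac\mu2\|x^{k+1}-z\|^2\le q(x^{k+1})\le\theta q(y^k)-\sigma\Delta_k\le\frac\mu2\|y^k-z\|^2-\sigma\Delta_k.$$

Add $2\beta$ times this inequality to $\sigma$ times (3.12). The terms in $\Delta_k$ cancel, and we obtain

$$\|x^{k+1}-z\|^2\le\|y^k-z\|^2-\frac\sigma{\sigma+\beta\mu}e_k^2.$$

If $\Delta_k\le0$, the same inequality follows directly from (3.12). $\square$

None of the three lower bounds on $\sigma$ can be reduced.

**Theorem 3.10.** *Let $\beta>0$. In each of the following cases, there is an MSSFP with $n=m=2$, $r=1$, and unique solution $0$ on which some run of Algorithm 3.7 tends to infinity geometrically.*

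1. *$\sigma<1/2$ and $\gamma$ is arbitrary. Here $t=2$, the $C_i$ are cones, and $Q_1=\{0\}$.*
2. *$\sigma<1/4$ and $\gamma$ is arbitrary. Here $t=2$, the $C_i$ are lines, and $A=I$.*
3. *$\kappa>1$, $\sigma<\frac12(1-1/\kappa)$, and $\gamma$ is sufficiently small. Here the condition number is at most $\kappa$, and $t$ depends on $\sigma$ and $\kappa$.*

*In (1) and (2), divergence occurs from a nonempty open set of starting points.*

*Proof.* All the sets below are cones, so each iteration is positively homogeneous.

(1) Choose $\kappa>1$ and $\lambda>1$ with

$$\lambda^2<\theta\,\frac{(\kappa+1)^2}{4\kappa}. \tag{3.14}$$

Let $A=\operatorname{diag}(1,\sqrt\kappa)$, so that $q(x)=\frac{\beta_1}2(x_1^2+\kappa x_2^2)$. Let $J(x_1,x_2)=(-x_1,x_2)$. For small $\varepsilon>0$, put

$$u=(1,1),\qquad v=(-\kappa,1-\varepsilon),\qquad C_1=\operatorname{cone}\{u,v\},\qquad C_2=JC_1.$$

By (2.1), every point with $x_1>|x_2|$ has projection $\frac12(x_1+x_2)u$ onto $C_1$. In particular, $x^0=Jv$ gives $y^0=au$, where $a=(\kappa+1-\varepsilon)/2$. Choose the weight $\beta_1$ so that

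$$T:=\beta\beta_1=\frac{\lambda\|v\|^2/a-\langle u,v\rangle}{\kappa\varepsilon}>0.$$

Since $\langle(1,\kappa),v\rangle=-\kappa\varepsilon$, the vector

$$y^0-\beta\nabla q(y^0)-\lambda v=a\big(u-T(1,\kappa)\big)-\lambda v$$

is orthogonal to $v$. Its inner product with $u$ is negative for small $\varepsilon$, because $T\to\infty$ as $\varepsilon\to0$. The first trial point is therefore $\lambda v$. It is accepted if

$$\lambda^2\big(\kappa^2+\kappa(1-\varepsilon)^2\big)\le\theta a^2(\kappa+1)-2\sigma\lambda a\kappa\varepsilon,$$

which holds for small $\varepsilon$ by (3.14). Thus $x^1=\lambda Jx^0$, and by symmetry $x^k=\lambda^kJ^kx^0$. From $k=1$ on, every starting point with $x_1>|x_2|$ gives a positive multiple of this sequence.

(2) Choose $T\in(2,1/(2\sigma))$ and $\varphi\in(0,\pi/4)$ with $\lambda:=(T-1)\cos2\varphi>1$. Put

$$u_1=(\cos\varphi,\sin\varphi),\qquad u_2=Ju_1,\qquad C_i=Ru_i,\qquad Q_1=\operatorname{cone}\{-u_1,-u_2\}.$$

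Then $q(su_i)=\frac a2\max\{s,0\}^2$ for $i=1,2$, where $a=\beta_1\operatorname{dist}(u_1,Q_1)^2>0$. Choose $\beta_1$ so that $\beta a=T$.

From $y^k=su_i$ with $s>0$, the first trial point is $(1-T)su_i$. It is accepted, since the test reads $0\le as^2(\frac12-\sigma T)$. As $\langle u_1,u_2\rangle=-\cos2\varphi$, the next projection is $y^{k+1}=\lambda su_{3-i}$. Hence the run diverges whenever $\langle x^0,u_1\rangle>0$.

(3) We use the familiar fact that many projections onto nearby lines can rotate a vector with almost no loss of length (compare [15]). By rescaling the weight, we may choose $\beta$ freely.

Take $Q_1=\{0\}$ and $q(x)=\frac12(x_1^2+\kappa x_2^2)$. Since $\theta\kappa>1$, there is $\lambda>1$ with $\lambda^2<\theta\kappa$. For small $\varepsilon>0$, put

$$u=(0,1),\quad v=(\cos\varepsilon,-\sin\varepsilon),\quad C_1=\operatorname{cone}\{u,v\},\quad\beta=\frac1\kappa\Big(1+\frac\lambda{\sin\varepsilon}\Big)>2.$$

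From $x^0=y^0=u$, the first trial point is $P_{C_1}((1-\beta\kappa)u)=\lambda v$. It is accepted for small $\varepsilon$, since the test is

$$\lambda^2(\cos^2\varepsilon+\kappa\sin^2\varepsilon)\le\theta\kappa-2\sigma\lambda\kappa\sin\varepsilon.$$

Fix such an $\varepsilon$. Choose $N\ge2$ so large that $\lambda\cos^N\varphi>1$, where $\varphi=(\pi/2+\varepsilon)/N$. Let $t=N+1$, and for $j=1,\dots,N$ let $C_{j+1}$ be the line through $0$ at angle $j\varphi-\varepsilon$ to the first axis.

On each of these lines, $q=\frac a2\|\cdot\|^2$ for some $a\in[1,\kappa]$. A step $\tau>0$ multiplies a nonzero point of the line by $1-\tau a$, and is acceptable exactly when $\tau a\le2(1-\sigma)$. If $\beta\gamma\kappa<1$, then $\beta$ is rejected and $\beta\gamma$ is accepted. Therefore $x^t=\Lambda u$, where

$$\Lambda\ge\lambda(1-\beta\gamma\kappa)^N\cos^N\varphi.$$

For all sufficiently small $\gamma$ we have $\Lambda>1$, and homogeneity completes the proof. $\square$

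A small Armijo constant can still be used, provided that it is reserved for points where $q$ is at its lowest value so far.

**Corollary 3.11.** *Let $\sigma\in(0,1/2)$. In iteration $k$ of Algorithm 3.7, use the Armijo constant $\sigma$ if $q(y^k)\le q(x^j)$ for all $1\le j\le k$, and use $1/2$ otherwise. The resulting method converges to a solution of every consistent MSSFP. For $t=1$, it is the classical Armijo gradient projection method with constant $\sigma$, started at $P_{C_1}(x^0)$.*

*Proof.* The proof of Lemma 3.8 remains valid, with $\tau_k\ge\min\{\beta,\gamma/L\}$. If $\Delta_k>0$, then the constant used must have been $\sigma$, and

$$q(x^{k+1})\le\theta q(y^k),\qquad\Delta_k\le q(y^k)/\sigma.$$

For two such indices $k<k'$, the rule gives $q(y^{k'})\le q(x^{k+1})\le\theta q(y^k)$. Hence $\sum_k\max\{\Delta_k,0\}<\infty$, and (3.12) implies (3.11).

If $t=1$, then $y^k=x^k$ for $k\ge1$ and these points have nonincreasing values of $q$. Thus $\sigma$ is always used. $\square$

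## 4. Concluding Remarks

For one constraint set and a feasible starting point, the Armijo constant has no effect on whether gradient projection converges. For several sets visited cyclically, it matters even on consistent problems. The search of [7] gives convergence whenever it terminates, but for strongly convex $q$ and $\sigma<1/2$ an acceptable step is guaranteed only up to the condition number $\kappa_*(\sigma)$. Projecting first guarantees termination, but convergence on all consistent problems then requires $\sigma\ge1/2$. At the cost of one extra projection per iteration, the method of Corollary 3.11 meets two aims of [7]: it needs no Lipschitz constant, and it reduces to the classical method when $t=1$.

We have not determined the exact condition-number thresholds for a fixed backtracking factor $\gamma$. For Algorithm 3.1, the trial steps may miss the interval (3.3) when $\gamma\kappa_*<L/\mu\le\kappa_*$. For Algorithm 3.7 with condition number at most $\kappa$, the construction using (3.14) diverges for every $\gamma$ when $\sigma<\frac12\big(\frac{\kappa-1}{\kappa+1}\big)^2$. Between this value and $\frac12(1-1/\kappa)$, our examples require small $\gamma$.
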